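\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathit{OPT}}

\title{Approximation schemes for early work scheduling on parallel machines with arbitrary release dates and due dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider non-preemptive jobs, each with its own release date and due date, and maximize the total early work, that is, the total amount of processing that the jobs receive before their due dates. We give a deterministic polynomial time approximation scheme for identical parallel machines whose number is part of the input, and another for any fixed number of unrelated machines. Both schemes allow integer job weights that are bounded by a constant. They use no resource augmentation, and they place no restriction on the processing times or the dates. This answers a question in [Li, W. (2020). Improved approximation schemes for early work scheduling on identical parallel machines with common due date. arXiv:2007.12388], which concerns the special case without release dates. We also prove that, if the weights are unbounded, the problem on two unrelated machines has no polynomial time approximation scheme unless $P=NP$.
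\end{abstract}

\section{Introduction}
The early work of a job is the part of it that is executed before its due date. Early work scheduling asks for a non-preemptive schedule of $n$ jobs on $m$ machines with the largest total early work. The criterion fits situations in which partial results are useful, such as processing measurements before they expire (B{\l}a\.{z}ewicz, 1984; Sterna, 2011). In such situations the jobs usually arrive at different times and expire at different times. We therefore give every job its own release date and its own due date.

A polynomial time approximation scheme (PTAS) finds, for every fixed $\epsilon>0$ and in polynomial time, a solution whose value is at least $1-\epsilon$ times the optimum. It is efficient (an EPTAS) if the degree of the polynomial does not depend on $\epsilon$. It is fully polynomial (an FPTAS) if the running time is also polynomial in $1/\epsilon$.

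When all jobs are released at time zero and have a common due date, the problem on identical machines is well understood. Sterna \& Czerniachowska (2017) gave a PTAS for two machines, Chen et al. (2020) an FPTAS for fixed $m$, and Gy\"{o}rgyi \& Kis (2020) a PTAS for arbitrary $m$. Li (2020) obtained an EPTAS and, for fixed $m$, an FPTAS, both with running time linear in $n$. He asked whether a PTAS exists when the due dates differ. Recently, Palma Foster et al. (2026) proved that the LPT rule has ratio $11/12$ for a common due date.

When the due dates differ but there are no release dates, Potts \& Van Wassenhove (1992) and Kovalyov et al. (1994) gave FPTASs for the complementary late work criterion on one machine. Choi et al. (2021) gave approximation algorithms for early work on parallel machines, and a pseudo-polynomial algorithm for fixed $m$.

When there are release dates, it is strongly NP-complete to decide whether one machine can finish all jobs on time (Garey \& Johnson, 1979). So there is no FPTAS even for $m=1$, unless $P=NP$. General algorithms for choosing one interval per job give constant ratios, such as $1/2$, once the start times are discretized (Bar-Noy et al., 2001). To our knowledge, no PTAS was known even for one machine and unit weights.

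The closest well-studied problem is throughput maximization, where only jobs that finish on time count. For unit weights, the ratio was recently raised to $3/4-\epsilon$ (Armbruster et al., 2026), $13/17-\epsilon$ (Tong \& Xu, 2026) and $11/12-\epsilon$ (Cherniavskii et al., 2026). An approximation scheme is known if the numbers of machines and of distinct processing times are both fixed (Hyatt-Denesik et al., 2020). Another is known with faster machines and quasi-polynomial time (Im et al., 2015).

In this paper, we prove the following results for arbitrary release dates and due dates. Here $|I|$ is the input length, and the job weights are integers between $1$ and $W$. Total early work is the case $W=1$.
\begin{itemize}
\item On any number of identical machines, a $(1-\epsilon)$-approximation can be computed deterministically in time $n^{(W/\epsilon)^{O(1)}}poly(|I|)$. This is a PTAS for fixed $W$ (Theorem~\ref{t:P}).
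\item On $m$ unrelated machines, a $(1-\epsilon)$-approximation can be computed deterministically in time $n^{(mW/\epsilon)^{O(m)}}poly(|I|)$. This is a PTAS for fixed $m$ and $W$ (Theorem~\ref{t:R}).
\item If $W$ is part of the input, there is no PTAS on two unrelated machines unless $P=NP$ (Theorem~\ref{t:hard}).
\end{itemize}

Like Li (2020), we pass to an auxiliary instance with few kinds of jobs. In our instance, only $O(\log n)$ groups of identical jobs are available at any one time. We obtain it in two steps. A greedy rule removes jobs that other jobs can replace, and a merging procedure then makes the time windows of similar jobs coincide. A dynamic program that counts the used jobs of each available group would still have $n^{O(\log n)}$ states. We let it increase its counters at random instead, so that a constant number of bits per group suffices, and we remove the randomness afterwards.

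Randomized counters go back to Morris (1978). Solving a game against chance by dynamic programming is also an ingredient of the PTAS of Grandoni et al. (2022) for unsplittable flow on a path. Hyatt-Denesik et al. (2020) also simplify the windows of jobs of equal size, by a different construction. For many machines we round a time-indexed linear program, as Im et al. (2020) do for throughput.

Section 2 defines the problem and rounds the data. Section 3 removes replaceable jobs, and Section 4 constructs the auxiliary instance. Sections 5 and 6 contain the schemes for unrelated and identical machines. Section 7 proves the inapproximability result, and Section 8 lists open questions.

\section{Preliminaries}
An instance $I$ has jobs $J_1,\ldots,J_n$ and machines $M_1,\ldots,M_m$. Job $J_j$ has a release date $r_j\geq 0$, a due date $d_j$, a weight $w_j\in\{1,\ldots,W\}$, and a processing time $p_{ij}\geq 1$ on $M_i$. All data are integers. If $J_j$ starts on $M_i$ at time $s\geq r_j$, it occupies $M_i$ during $[s,s+p_{ij})$, and its early work is
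\[
X_{ij}(s)=\min\{p_{ij},\max\{0,d_j-s\}\}.
\]
Jobs on the same machine must not overlap. In particular, a job keeps its machine busy after its due date until it is complete.

The \emph{value} of a schedule is the weighted sum of the early work of its jobs. Throughout, $\OPT$ is the optimal value of the original instance $I$. The problem is denoted by $R_m|r_j|X_w$ if $m$ is fixed. It is denoted by $P|r_j|X_w$ if $p_{ij}=p_j$ for all $i$ and $m$ is part of the input.

We allow a schedule to omit jobs, since omitted jobs can be appended at the end. We may thus assume that $r_j<d_j$, and we call $[r_j,d_j)$ the \emph{window} of $J_j$. We also assume that $n\geq 2$ and $\epsilon\leq 1/2$. The index $i$ is dropped when the machine is clear. We will simplify the instance by \emph{forbidding} pairs $(i,j)$, which means that $J_j$ may no longer run on $M_i$. A job with no allowed pair is deleted.

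Let $\eta\leq 1/64$ be a power of two, to be chosen in Sections 5 and 6, and let $\delta=\eta^2$. The largest possible early work of $J_j$ on $M_i$ is
\[
a_{ij}=\min\{p_{ij},d_j-r_j\}.
\]
Let $A=\max_{i,j}a_{ij}$, so that $A\leq \OPT$.

\begin{theorem}\label{t:sum}
If every job of a schedule for $I$ starts inside its window, then $\sum a_{ij}\leq 5\,\OPT$, where the sum is over the pairs used by the schedule.
\end{theorem}
\begin{proof}
We use a Vitali covering argument on each machine. Let $J_j$ occupy $[s_j,C_j)$. If it is moved to start at $\min\{s_j,d_j-a_j\}$, then it respects its release date, has early work $a_j$, and lies in $E_j=[s_j-a_j,C_j)$.

Repeatedly choose a remaining job $J_j$ with the largest $a_j$, and discard all other remaining jobs $J_k$ with $E_k\cap E_j\neq\varnothing$. The discarded jobs that precede $J_j$ complete in $(s_j-a_j,s_j]$. All but the first lie inside this interval, so their values $a_k$ add up to at most $2a_j$. The discarded jobs that follow $J_j$ start in $[C_j,C_j+a_j)$, and they add up to at most $2a_j$ in the same way. So the chosen jobs carry at least one fifth of the sum. Their intervals $E_j$ are disjoint, so moving them gives a feasible schedule in which each has early work $a_j$.
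\end{proof}

We forbid all pairs with $a_{ij}<\delta A/n$. This costs at most $\delta WA\leq\delta W\cdot\OPT$, and every allowed pair now satisfies
\[
\text{A1: }\quad \delta A/n\leq a_{ij}\leq A.
\]
The \emph{level} of a pair is $h_{ij}=\lfloor\log_2a_{ij}\rfloor$, and its \emph{step} is $g_{ij}=\delta2^{h_{ij}}\leq\delta a_{ij}$. By A1, the number of levels is at most
\[
H=\log_2(n/\delta)+2.
\]
A pair is \emph{regular} if $p_{ij}\leq d_j-r_j$, and \emph{oversized} otherwise.

The \emph{rounded instance} $\bar I$ is obtained by rounding the processing time of every regular pair up to a multiple of its step. Oversized pairs are not changed. We write $\bar p_{ij}$ and $\bar X_{ij}(s)$ for processing times and early work in $\bar I$. The numbers $a_{ij},h_{ij},g_{ij}$ and the words regular and oversized always refer to $I$. A regular pair of level $h$ has $2^h\leq\bar p_{ij}\leq2^{h+1}$, and an oversized pair of level $h$ has $d_j-r_j<2^{h+1}$.

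Every schedule for $\bar I$ is feasible for $I$, and $\bar X_{ij}(s)\leq(1+\delta)X_{ij}(s)$. So its values $\bar V$ in $\bar I$ and $V$ in $I$ satisfy
\begin{equation}\label{e:back}
\bar V\leq V+\delta\,\OPT\leq2\,\OPT.
\end{equation}

Let $T$ be the set of multiples of the smallest step that lie in some interval $[b,b+2nA]$, where $b$ is one of the numbers $r_j$ or $r_j+p_{ij}$. The smallest step is at least $\delta^2A/(2n)$, so $|T|=O(mn^3/\delta^2)$. A \emph{position} of $J_j$ on $M_i$ is a multiple of $g_{ij}$ in $T\cap[r_j,d_j)$. A schedule is \emph{aligned} if every job in it starts at one of its positions.

\begin{theorem}\label{t:round}
The instance $\bar I$ has an aligned schedule of value at least $(1-21\eta W)\OPT$.
\end{theorem}
\begin{proof}
Take an optimal schedule for $I$. Omit the jobs that have no early work or use a forbidden pair. This costs at most $\delta W\cdot\OPT$.

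On each machine, go through the jobs in order while maintaining a delay $\Delta$, initially $0$. Let the current job $J_j$ occupy $[s_j,C_j)$.
\begin{itemize}
\item If $\Delta\leq\eta a_j$, keep $J_j$, start it at the first multiple of $g_j$ that is at least $s_j+\Delta$, and increase $\Delta$ by $2\delta a_j$.
\item If $\Delta>\eta a_j$, drop $J_j$ and decrease $\Delta$ by $\eta a_j$.
\end{itemize}
By induction, after $J_j$ is handled, all kept jobs complete in $\bar I$ by time $C_j+\Delta$. In the first case this holds because rounding the start time and the processing time adds at most $2g_j\leq2\delta a_j$. In the second case it holds because $p_j\geq\eta a_j$. So the new schedule is feasible for $\bar I$.

Since $\Delta$ never becomes negative, $\eta\sum_{\rm dropped}a_j\leq2\delta\sum_{\rm kept}a_j$. Hence $\sum_{\rm dropped}a_j\leq2\eta\sum_ja_j$. A kept job is delayed by at most $(\eta+\delta)a_j\leq2\eta a_j$, and it loses at most that much early work. By Theorem~\ref{t:sum}, the value lost on all machines together is at most $20\eta W\cdot\OPT$.

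It remains to move the start times into $T$. Omit the jobs without early work. Then move each job, in order, left to the first multiple of its step that is at least its release date and at least the completion time of its predecessor. The value does not decrease. All steps are powers of two, so all start times are multiples of the smallest step.

An oversized job $J_l$ completes in $[r_l+p_l,r_l+p_l+A)$. Therefore every job starts at most $A$ after its release date, or at most $2A$ after $r_l+p_l$ for its oversized predecessor $J_l$, or at most $2A$ after the start of its regular predecessor. Tracing the last case backwards shows that every start time is in $T$.
\end{proof}

\section{A reduced instance}
The errors made in Sections 4 and 5 are proportional to the total processing time of the jobs involved, which can be much larger than $\OPT$. In this section we remove the excess.

Fix a machine $M_i$ and a set of jobs that are allowed on $M_i$ and have the same weight. The following algorithm selects some of these jobs and gives each selected job $J_k$ one position $s_k$. We call $[s_k,s_k+\bar p_k)$ its \emph{assigned interval} and $\bar X_k(s_k)$ its \emph{assigned work}. Assigned intervals may overlap.

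\medskip
\noindent{\bf Algorithm Select}
\begin{enumerate}
\item Sort the jobs by nondecreasing level, and within a level by nondecreasing $\bar p_j$. Apply Steps 2 and 3 to each job $J_j$ in this order.
\item Call a position $s$ of $J_j$ \emph{covered} if some set of already selected jobs, possibly empty, has pairwise disjoint assigned intervals inside $[s,s+\bar p_j)$ and total assigned work at least $\bar X_j(s)-g_j$.
\item If $J_j$ has a position that is not covered, select $J_j$ and let $s_j$ be the first such position.
\end{enumerate}
The test in Step 2 asks for a maximum weight set of disjoint intervals, so the algorithm runs in polynomial time.

\begin{theorem}\label{t:select}
Algorithm Select has the following properties.
\begin{enumerate}
\item[(a)] Every position of a job that is not selected is covered.
\item[(b)] Every time lies in the windows of at most $8H/\delta^2$ selected oversized jobs.
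\item[(c)] The selected regular jobs have total processing time at most $\delta^{-4}\OPT$ in $\bar I$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is immediate. Fix a level $h$ and let $g=\delta2^h$. The assigned work of a selected job of level $h$ lies in $(g,2^{h+1}]$. Suppose that two selected jobs of level $h$ have the same position. The assigned interval of the later one contains that of the earlier one. Its position was not covered, so its assigned work is larger by more than $g$. Hence at most $2/\delta$ selected jobs of level $h$ share a position. An open interval of length $2^{h+2}$ contains at most $4/\delta$ multiples of $g$, and we obtain:
\begin{quote}
$(*)$ At most $8/\delta^2$ selected jobs of level $h$ have their positions at distance less than $2^{h+1}$ from any given time.
\end{quote}
An oversized job of level $h$ has a window shorter than $2^{h+1}$, so (b) follows.

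For (c), let $n_h$ be the number of selected regular jobs of level $h$. Let $\Phi_h$ be the largest total assigned work of a set of selected regular jobs of level at most $h$ whose assigned intervals are disjoint. Such a set is a schedule for $\bar I$, so $\Phi_h\leq2\,\OPT$ by (\ref{e:back}). Put $L=3+\log_2(1/\delta)$. A regular job of level at most $h-L$ has processing time at most $g/4$.

By $(*)$, we can greedily choose at least $n_h\delta^2/8$ selected regular jobs of level $h$ with disjoint assigned intervals. Add them to a set that attains $\Phi_{h-L}$, and remove the old jobs that they overlap. Consider an added job $J_j$. All old jobs were selected before it, and $s_j$ was not covered. So the old jobs inside its interval have total assigned work less than $\bar X_j(s_j)-g$. At most two other old jobs meet its interval, and their assigned work is at most $g/2$ in total. Thus each added job gains at least $g/2$, and
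\[
\Phi_h-\Phi_{h-L}\geq\frac{n_h\delta^2}{8}\cdot\frac{\delta2^h}{2}=\frac{\delta^3}{32}\,n_h2^{h+1}.
\]
Summed over $h$, the left side telescopes to at most $2L\cdot\OPT$. Therefore
\[
\sum_hn_h2^{h+1}\leq64L\delta^{-3}\OPT\leq\delta^{-4}\OPT,
\]
where the last inequality holds because $\delta\leq2^{-12}$.
\end{proof}

A selected job may be needed elsewhere in a good schedule, so we select several disjoint sets. For each machine $M_i$ and for $\ell=1,\ldots,1/\delta$, consider the jobs that are allowed on $M_i$ and are not in ${\cal S}_{i,1}\cup\cdots\cup{\cal S}_{i,\ell-1}$. Run Algorithm Select on them, separately for each weight, and let ${\cal S}_{i,\ell}$ be the set of selected jobs. Put ${\cal S}_i=\bigcup_\ell{\cal S}_{i,\ell}$, and forbid all pairs $(i,j)$ with $J_j\notin{\cal S}_i$. Ties are broken by job index, so on identical machines all sets ${\cal S}_i$ are equal.

A remaining job is \emph{special} if it has an allowed oversized pair, and \emph{ordinary} otherwise. For an ordinary job $J_j$, let $P_j$ be the largest $\bar p_{ij}$ over its allowed pairs. Define
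\[
\Lambda=\sum_{J_j\text{ ordinary}}w_jP_j\qquad\text{and}\qquad\gamma=\frac{\delta^6}{mW^2}.
\]
Note that $1/\gamma$ is an integer. Algorithm Select is run at most $mW/\delta$ times, so Theorem~\ref{t:select}(c) gives
\begin{equation}\label{e:lambda}
\gamma\Lambda\leq\delta\,\OPT.
\end{equation}
By Theorem~\ref{t:select}(b), every time lies in the windows of at most $8mWH/\delta^3$ special jobs.

Finally, for each ordinary job $J_j$, we forbid the pairs with $\bar p_{ij}<\gamma P_j$. The result is the \emph{reduced instance} $I'$. Every schedule for $I'$ is a schedule for $\bar I$ of the same value.

\begin{theorem}\label{t:reduced}
The instance $I'$ has an aligned schedule of value at least $(1-21\eta W-8m\delta W)\OPT$.
\end{theorem}
\begin{proof}
Start with the schedule of Theorem~\ref{t:round}, and do the following for $i=1,\ldots,m$. The $1/\delta$ sets ${\cal S}_{i,\ell}$ are disjoint. By (\ref{e:back}), one of them contributes at most $2\delta\,\OPT$ to the current schedule, counted over all machines. Remove the jobs of this set ${\cal S}_{i,\ell}$ from the schedule.

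Now let $J_j\notin{\cal S}_i$ be a job on $M_i$. It was examined, and not selected, when ${\cal S}_{i,\ell}$ was built. By Theorem~\ref{t:select}(a), we can replace it by jobs of ${\cal S}_{i,\ell}$ of the same weight, which run in their assigned intervals inside the interval of $J_j$. The loss is at most $w_jg_{ij}\leq\delta Wa_{ij}$. The replaced jobs occupy disjoint intervals, and each job of ${\cal S}_{i,\ell}$ has only one assigned interval on $M_i$. So no job is used twice.

The schedule remains aligned. By Theorem~\ref{t:sum}, round $i$ costs at most $(2\delta+5\delta W)\OPT\leq7\delta W\cdot\OPT$. After it, $M_i$ runs only jobs of ${\cal S}_i$, and later rounds add no job to $M_i$.

At the end, remove the ordinary jobs that use a pair with $\bar p_{ij}<\gamma P_j$. This costs at most $\gamma\Lambda\leq\delta\,\OPT$.
\end{proof}

Two ordinary jobs are in the same \emph{class} if they have the same weight, the same allowed machines, and the same processing time on each allowed machine. Jobs of one class differ only in their windows.

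There are at most $2H/\delta$ possible values of $P_j$. Two distinct rounded processing times differ by at least $\delta/2$ times the smaller one, so at most $2/(\delta\gamma)+1$ of them lie in $[\gamma P_j,P_j]$. Hence the number $\kappa$ of classes satisfies
\begin{equation}\label{e:kappa}
\kappa\leq\frac{2WH}{\delta}\Big(\frac{3}{\delta\gamma}\Big)^m,\qquad\text{and}\qquad\kappa\leq\frac{2WH}{\delta}\ \text{ on identical machines.}
\end{equation}

\section{An auxiliary instance}
We now enlarge the windows within each class, so that every time lies in only a constant number of distinct windows of that class. The enlargement is measured by the number of dates that it passes, rather than by its length in time.

Fix a class with $N$ jobs. Sort its $2N$ release dates and due dates as $e_1\leq\cdots\leq e_{2N}$, giving each occurrence its own index. A \emph{range} is a set $U=\{\alpha,\ldots,\beta\}$ of consecutive indices, and its window is $[e_\alpha,e_\beta)$. Job $J_j$ has the range $R_j=\{\alpha_j,\ldots,\beta_j\}$, where $\alpha_j<\beta_j$ are the indices of $r_j$ and $d_j$. Every index is an end of exactly one range $R_j$.

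\medskip
\noindent{\bf Algorithm Merge}
\begin{enumerate}
\item For $z=0,1,\ldots,\lceil\log_2(2N)\rceil$, perform stage $z$ as follows. Divide $\{1,\ldots,2N\}$ into consecutive blocks of $2^z$ indices, the last of which may be shorter. Let $R_j^z$ be the union of the blocks that meet $R_j$. For every range $U$ such that at least $\gamma^3|U|$ unfixed jobs have $R_j^z=U$, \emph{fix} all these jobs and set $\hat R_j=U$ for them.
\item Set $\hat R_j=\{1,\ldots,2N\}$ for the jobs that are still unfixed.
\item Let ${\cal R}$ be the family of distinct ranges $\hat R_j$. Repeat $\gamma^{-4}$ times: choose an inclusion-minimal subfamily of ${\cal R}$ with the same union as ${\cal R}$, declare its ranges \emph{kept}, and remove them from ${\cal R}$.
\item Delete each job $J_j$ whose range $\hat R_j$ is not kept. Give every other job the window of $\hat R_j$.
\end{enumerate}
Clearly $R_j=R_j^0\subseteq R_j^1\subseteq\cdots$, and $R_j\subseteq\hat R_j$. We call $J_j$ \emph{enlarged} if $\hat R_j\neq R_j$. A job with $|R_j|\leq\gamma^{-3}$ is fixed in stage $0$, so
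\begin{equation}\label{e:long}
|R_j|>\gamma^{-3}\quad\text{for every enlarged job }J_j.
\end{equation}

\begin{theorem}\label{t:merge}
Algorithm Merge has the following properties.
\begin{enumerate}
\item[(a)] Every time lies in the windows of at most $2\gamma^{-4}$ kept ranges.
\item[(b)] At most $\gamma N$ jobs are deleted.
\item[(c)] For every range $U$, at most $5\gamma|U|$ jobs satisfy $R_j\subseteq U$ and $\hat R_j\not\subseteq U$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If three intervals have a common point, one of them is contained in the union of the other two. So each round of Step 3 keeps at most two ranges through any index. For a time $t\geq e_1$, let $x$ be the largest index with $e_x\leq t$. Every range whose window contains $t$ contains $x$, and (a) follows.

(b) By Steps 1 and 2, the sizes of the distinct ranges $\hat R_j$ add up to at most $N\gamma^{-3}+2N\leq2N\gamma^{-3}$. So at most $2\gamma N$ indices lie in $\gamma^{-4}$ or more kept ranges. If $J_j$ is deleted, then $\hat R_j$ stays in ${\cal R}$ throughout Step 3. Every round then keeps a range through $\alpha_j$ and a range through $\beta_j$. Thus each deleted job accounts for two of these indices.

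(c) By (\ref{e:long}), we may assume that $|U|>\gamma^{-3}$. Choose the stage $z$ with $\gamma|U|/2<2^z\leq\gamma|U|$. Let $J_j$ satisfy $R_j\subseteq U$ and $\hat R_j\not\subseteq U$.

If $R_j^z\not\subseteq U$, then an end of $R_j$ lies in a block that is only partly inside $U$. There are at most two such blocks, so there are at most $2\cdot2^z\leq2\gamma|U|$ such jobs.

If $R_j^z\subseteq U$, then $J_j$ is still unfixed after stage $z$. The range $U$ contains fewer than $2/\gamma$ full blocks, and hence at most $2/\gamma$ blocks. So there are at most $3/\gamma^2$ possibilities for $R_j^z$. Each is shared by fewer than $\gamma^3|U|$ unfixed jobs, which gives at most $3\gamma|U|$ jobs.
\end{proof}

The \emph{auxiliary instance} $\hat I$ is obtained from $I'$ by applying Algorithm Merge to every class. Special jobs are not changed. The jobs of one class that have the same kept range form a \emph{group}, and each special job forms a group by itself. The jobs of a group are identical in $\hat I$. A group is \emph{alive} at time $t$ if its window contains $t$. By Theorem~\ref{t:merge}(a), the number of groups alive at any time is at most
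\begin{equation}\label{e:K}
K=2\kappa\gamma^{-4}+8mWH\delta^{-3}.
\end{equation}

Call a schedule for $\hat I$ \emph{proper} if every job in it starts at a time of $T$ at which its group is alive. Let $\hat V$ be the largest value of a proper schedule.

\begin{theorem}\label{t:forward}
$\hat V\geq(1-21\eta W-9m\delta W)\OPT$.
\end{theorem}
\begin{proof}
Remove the deleted jobs from the schedule of Theorem~\ref{t:reduced}. The product $w_jP_j$ is constant on each class, so by Theorem~\ref{t:merge}(b) and (\ref{e:lambda}) this costs at most $\gamma\Lambda\leq\delta\,\OPT$. The windows of the other jobs have only grown. So the schedule is proper, and none of these jobs loses early work.
\end{proof}

In the other direction, an enlarged job may have been placed outside its true window. We repair this by permuting the jobs of each class.

\begin{theorem}\label{t:backward}
A proper schedule for $\hat I$ of value $V$ can be transformed in polynomial time into a schedule for $I$ of value at least $V-12\delta\,\OPT$.
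\end{theorem}
\begin{proof}
Special jobs and jobs that are not enlarged stay where they are. Fix a class that has $N$ jobs in $I'$, and let ${\cal E}$ be the set of its scheduled enlarged jobs. Each of them occupies a \emph{slot}, that is, a time interval on a machine. Call a job $J_j\in{\cal E}$ \emph{compatible} with one of these slots if the slot lies inside its true window $[r_j,d_j)$. All jobs of the class have the same machines, processing times and weight. So a compatible job can take over the slot in $I'$, and it is then entirely early.

We claim that every set ${\cal E}'\subseteq{\cal E}$ is compatible, in total, with at least $|{\cal E}'|-11\gamma N$ slots. Consider the union of the real intervals $[\alpha_j,\beta_j]$ over $J_j\in{\cal E}'$. Let ${\cal F}\subseteq{\cal E}'$ be an inclusion-minimal set with the same union. Every index lies in at most two ranges of ${\cal F}$, so (\ref{e:long}) gives $|{\cal F}|\leq4\gamma^3N$.

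The connected components of the union define disjoint ranges $U$. The window of each such $U$ is covered by the true windows of the jobs of ${\cal F}$. Indeed, a time in this window lies in $[e_x,e_{x+1})$ for some $x,x+1\in U$, and some job of ${\cal F}$ has $x+\frac12\in[\alpha_j,\beta_j]$.

Apply Theorem~\ref{t:merge}(c) to every component. Their sizes add up to at most $2N$, so all but at most $10\gamma N$ jobs $J_j\in{\cal E}'$ have $\hat R_j$ inside a component. The slot of such a job starts in the true window of some $J_k\in{\cal F}$. It is compatible with $J_k$ unless it contains $d_k$ in its interior, and for each $J_k$ at most $m$ slots do so. The number of slots compatible with some job of ${\cal E}'$ is therefore at least
\[
|{\cal E}'|-10\gamma N-4m\gamma^3N\geq|{\cal E}'|-11\gamma N,
\]
as claimed.

By the deficiency form of Hall's theorem, a maximum matching between ${\cal E}$ and its slots leaves at most $11\gamma N$ jobs unmatched, and equally many slots. We place the matched jobs and leave the other slots empty. Over all classes, the loss is at most $11\gamma\Lambda\leq11\delta\,\OPT$. The result is a schedule for $I'$, and hence for $\bar I$. By (\ref{e:back}), passing to $I$ costs at most another $\delta\,\OPT$.
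\end{proof}

\section{A PTAS for $R_m|r_j|X_w$ with bounded weights}
It remains to find a good proper schedule for $\hat I$. Let $Q=\gamma^{-2}$. For a group $G$ with $N_G$ jobs, put
\[
Q_G=\min\{N_G,Q\}\qquad\text{and}\qquad q_G=Q_G/N_G.
\]
The group is \emph{big} if $N_G>Q$, and otherwise $q_G=1$. A big group consists of ordinary jobs. Let $v_G$ be their common value of $w_jP_j$, which bounds the contribution of any one of them. Then $\sum_{G\text{ big}}v_GN_G\leq\Lambda$.

We define a one-player game that moves through $T$ from left to right. A \emph{state} consists of
\begin{itemize}
\item a time $t\in T$;
\item for each machine $M_i$, the completion time $C_i$ of the last job started on it;
\item a counter $c_G\in\{0,\ldots,Q_G\}$ for each group $G$ alive at $t$.
\end{itemize}
In the initial state $\sigma_0$, we have $t=\min T$, and all $C_i$ and $c_G$ are $0$. There are two kinds of moves.
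\begin{itemize}
\item \emph{Wait.} The time advances to the next element of $T$, or the game ends if there is none. Counters of groups that are no longer alive are discarded. Groups that become alive get the counter $0$.
\item \emph{Start $G$ on $M_i$.} This requires that $G$ is alive and allowed on $M_i$, that $C_i\leq t$, and that $c_G<Q_G$. The player earns the weighted early work in $\hat I$ of a job of $G$ that starts on $M_i$ at time $t$, and $C_i$ becomes the completion time of this job. Then $c_G$ increases by one with probability $q_G$, independently of the past.
\end{itemize}
The player may happen to start a big group more than $N_G$ times. The surplus starts will be cancelled at the end.

To choose the random outcomes deterministically, we use a penalty. During a play, let $u_G$ be the number of starts of $G$ so far. Let $c_G$ be $0$ before $G$ is alive, and let it retain its last value afterwards. The penalty is
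\[
\Pi=\sum_{G\text{ big}}\frac{v_G\,\psi_G}{2\gamma N_G},\qquad\text{where}\quad
\psi_G=\Big(u_G-\frac{c_G}{q_G}\Big)^2+(Q-c_G)\frac{1-q_G}{q_G^2}.
\]
It is tracked only along a single play and is not part of the state.

\medskip
\noindent{\bf Algorithm DP}
\begin{enumerate}
\item For every state $\sigma$, compute the largest expected future earnings $f(\sigma)$ by the recurrence
\[
f(\sigma)=\max_{\text{moves}}\big\{\text{earnings of the move}+\mathbb{E}[f(\text{next state})]\big\},
\]
where $f=0$ at the end of the game.
\item Play from $\sigma_0$, always making a move that attains the maximum. Whenever a big group is started, choose the outcome for its counter that gives the larger value of $f-\Pi$.
\item For every big group $G$, cancel $\max\{0,u_G-N_G\}$ of its starts. Assign distinct jobs to all remaining starts.
\end{enumerate}
The recurrence is well defined, because every move advances the time or makes a free machine busy. A group that is not big is started at most $N_G$ times. So the output is a proper schedule.

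\begin{theorem}\label{t:dp}
The schedule found by Algorithm DP has value at least $\hat V-2\delta\,\OPT$.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{e:game}
f(\sigma_0)\geq\hat V-\gamma\Lambda.
\end{equation}
Let the player follow a proper schedule of value $\hat V$, and skip a start of $G$ whenever $c_G=Q_G$. Only starts of big groups are skipped. Give each big group $G$ an infinite sequence of independent trials with success probability $q_G$, and let $\tau_G$ be the number of trials up to and including the $Q$-th success. Then
\[
\mathbb{E}[\tau_G]=\frac{Q}{q_G}=N_G,\qquad
\mathrm{Var}(\tau_G)=Q\,\frac{1-q_G}{q_G^2}\leq\frac{N_G^2}{Q}=\gamma^2N_G^2.
\]
At most $\max\{0,N_G-\tau_G\}$ starts of $G$ are skipped. The expectation of this number is at most $\sqrt{\mathrm{Var}(\tau_G)}\leq\gamma N_G$. Each skipped start costs at most $v_G$, and (\ref{e:game}) follows.

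Now consider Step 2, and let
\[
\Psi=(\text{earnings so far})+f(\text{current state})-\Pi.
\]
By the recurrence, $\Psi$ does not change when the player waits or starts a group that is not big. Suppose that a big group $G$ is started, and let the outcome be random. The change of $u_G-c_G/q_G$ has mean $0$ and variance $(1-q_G)/q_G$. So the first term of $\psi_G$ increases by $(1-q_G)/q_G$ in expectation. The second term decreases by the same amount in expectation. Together with the recurrence, this shows that the expectation of $\Psi$ is unchanged. Hence $\Psi$ does not decrease under the outcome chosen in Step 2.

Initially $\psi_G\leq\gamma^2N_G^2$, so $\Psi\geq f(\sigma_0)-\gamma\Lambda/2$ throughout the play. Since $c_G/q_G\leq N_G$, at the end we have
\[
\max\{0,u_G-N_G\}\leq\sqrt{\psi_G}\leq\frac{\gamma N_G}{2}+\frac{\psi_G}{2\gamma N_G}.
\]
So Step 3 costs at most $\gamma\Lambda/2+\Pi$. The value of the output is therefore at least
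\[
\Psi-\frac{\gamma\Lambda}{2}\geq f(\sigma_0)-\gamma\Lambda\geq\hat V-2\gamma\Lambda\geq\hat V-2\delta\,\OPT,
\]
where the last two inequalities follow from (\ref{e:game}) and (\ref{e:lambda}).
\end{proof}

\begin{theorem}\label{t:R}
On $m$ unrelated machines with weights in $\{1,\ldots,W\}$, a schedule of value at least $(1-\epsilon)\OPT$ can be found deterministically in time $n^{(mW/\epsilon)^{O(m)}}poly(|I|)$. If the machines are identical, the time is $n^{(mW/\epsilon)^{O(1)}}poly(|I|)$. In particular, $R_m|r_j|X_w$ has a PTAS for every fixed $W$.
\end{theorem}
\begin{proof}
Let $\eta$ be the largest power of two that is at most $\epsilon/(64mW)$. Construct $\hat I$, run Algorithm DP, and apply Theorem~\ref{t:backward}. By Theorems~\ref{t:forward}, \ref{t:backward} and \ref{t:dp}, the resulting schedule for $I$ has value at least
\[
(1-21\eta W-9m\delta W-14\delta)\OPT\geq(1-44m\eta W)\OPT\geq(1-\epsilon)\OPT.
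\]

Constructing $\hat I$ and transforming the schedule take time polynomial in $|I|$ and $1/\gamma$. Each $C_i$ takes at most $n|T|+1$ values, so the number of states is at most
\[
|T|\,(n|T|+1)^m\,(Q+1)^K.
\]
Each state has at most $mn+1$ moves. A play has at most $(m+1)|T|$ moves, so all rational numbers in Algorithm DP have polynomial length.

Both $1/\delta$ and $1/\gamma$ are $(mW/\epsilon)^{O(1)}$. By (\ref{e:kappa}) and (\ref{e:K}), we have $K\leq(mW/\epsilon)^{O(m)}\log n$, and $K\leq(mW/\epsilon)^{O(1)}\log n$ on identical machines. This gives the stated running times.
\end{proof}

\section{A PTAS for $P|r_j|X_w$ with bounded weights}
Theorem~\ref{t:R} handles a bounded number of identical machines. When there are many machines, a linear program suffices. We may assume that $m\leq n$.

\begin{theorem}\label{t:many}
On $m\geq64/\epsilon^3$ identical machines, a schedule of value at least $(1-\epsilon)\OPT$ can be found deterministically in time polynomial in $|I|$, $W$ and $1/\epsilon$.
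\end{theorem}
\begin{proof}
Let $\theta=\epsilon/4$, so that $m\geq\theta^{-3}$. Let $\eta$ be the largest power of two that is at most $\epsilon/(64W)$, and construct $\bar I$ and $T$ as in Section 2. Solve the following linear program, which has a variable $y_{js}\geq0$ for every job $J_j$ and every position $s$ of $J_j$:
\begin{align*}
\max\quad&\sum_{j,s}w_j\bar X_j(s)\,y_{js}\\
\text{s.t.}\quad&\sum_sy_{js}\leq1&&\text{for every job }J_j,\\
&\sum_{j,s:\ s\leq t<s+\bar p_j}y_{js}\leq m&&\text{for every }t\in T.
\end{align*}
By Theorem~\ref{t:round}, its optimal value $LP$ is at least $(1-21\eta W)\OPT$.

Let each job $J_j$ independently pick position $s$ with probability $(1-\theta)y_{js}$, and no position with the remaining probability. Let $\xi_{js}$ be the indicator that $J_j$ picks $s$. Let $Z_{js}$ be the number of other jobs whose picked intervals contain $s$. Then $Z_{js}$ is independent of $\xi_{js}$, its mean $\mu_{js}$ is at most $(1-\theta)m$, and its variance is at most $m$.

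Keep a job $J_j$ that picked $s$ if $Z_{js}<m$. Among the kept intervals through any given time, the latest start lies in all of them, so there are at most $m$ of them. Hence the kept jobs can be assigned to the $m$ machines in order of their start times. The value of this schedule for $\bar I$ is at least
\[
\Gamma=\sum_{j,s}w_j\bar X_j(s)\,\xi_{js}\Big(1-\frac{(Z_{js}-\mu_{js})^2}{\theta^2m^2}\Big),
\]
because the last factor is at most $1$, and is at most $0$ when $Z_{js}\geq m$. Moreover,
\[
\mathbb{E}[\Gamma]\geq(1-\theta)\Big(1-\frac{1}{\theta^2m}\Big)LP\geq(1-2\theta)LP.
\]

The function $\Gamma$ is a polynomial of degree at most three in the indicators, so its conditional expectations can be computed in polynomial time. We fix the choices of the jobs one at a time without decreasing the conditional expectation. This gives a schedule for $\bar I$ of value at least $(1-2\theta)LP$. By (\ref{e:back}), its value in $I$ is at least $(1-2\theta-21\eta W-\delta)\OPT\geq(1-\epsilon)\OPT$.
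\end{proof}

\begin{theorem}\label{t:P}
On any number of identical machines with weights in $\{1,\ldots,W\}$, a schedule of value at least $(1-\epsilon)\OPT$ can be found deterministically in time $n^{(W/\epsilon)^{O(1)}}poly(|I|)$. In particular, $P|r_j|X_w$ has a PTAS for every fixed $W$, and so does the total early work problem $P|r_j|X$.
\end{theorem}
\begin{proof}
If $m\geq64/\epsilon^3$, use Theorem~\ref{t:many}. Otherwise, use Theorem~\ref{t:R} for identical machines.
\end{proof}

The schemes also cover positive rational weights whose ratios are at most a constant $\rho$. We scale the smallest weight to $\lceil1/\epsilon\rceil$ and round all weights down. This loses at most an $\epsilon$ fraction of the value and gives $W=O(\rho/\epsilon)$.

On identical machines, the total late work is $Y=\sum_jp_j-X$, where $X$ is the total early work. So Theorem~\ref{t:P} minimizes $Y$ up to an additive error of $\epsilon\sum_jp_j$. This is a PTAS for the objective $c\sum_jp_j+Y$, for every constant $c>0$. Gy\"{o}rgyi \& Kis (2020) obtained such a scheme for a common due date and no release dates.

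\section{Inapproximability of $R_2|r_j|X_w$ with unbounded weights}
In this section we show that the bound on the weights cannot be removed from Theorem~\ref{t:R}.

Feige (1998) proved the following for some constant $c_0>0$. Consider formulas with three literals in each clause and five occurrences of each variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $c_0$ fraction of the clauses.

We modify such a formula in the usual way. Replace the occurrences of each variable by five new variables, and link these by a cycle of five implications. The number of clauses is multiplied by four, and satisfiability is preserved. An assignment that violates $z$ clauses of the new formula yields one that violates at most $5z$ clauses of the old one. So the gap persists with the constant $c_1=c_0/20$. Each new variable occurs three times, with both signs. After complementing some variables, each one occurs twice positively and once negatively.

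The reduction divides time by short jobs with tight windows, as in Garey \& Johnson (1979). Its treatment of variables and clauses resembles the one used for graph balancing by Ebenlendr et al. (2014).

\begin{theorem}\label{t:hard}
If $W$ is part of the input, then $R_2|r_j|X_w$ has no PTAS unless $P=NP$. This holds even if there are only two distinct weights and all data are polynomially bounded.
\end{theorem}
\begin{proof}
Let the formula have $\mu$ clauses and $\nu$ variables. Counting occurrences gives $\nu\leq\mu$. Put $B=2\mu$.

We build a time horizon $[0,D)$ in which unit intervals alternate with $\mu+\nu$ \emph{gaps}, beginning and ending with a unit interval. The clause gaps come first. The gap of clause $k=1,\ldots,\mu$ has length $2B-k$ and is \emph{owned} by $M_1$. The variable gaps follow. The gap of variable $l=1,\ldots,\nu$ has length $2B+2l$ and is owned by $M_2$. There are three kinds of jobs.
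\begin{itemize}
\item Each unit interval is the window of two \emph{wall jobs}. They have weight $B+1$ and processing time $1$ on both machines.
\item Each gap is the window of one \emph{filler job} of weight $1$. Its processing time is $1$ on the owner of the gap, and equals the length of the gap on the other machine.
\item Each occurrence of a variable $l$ in a clause $k$ gives a \emph{literal job} of weight $1$. It is released when the gap of clause $k$ begins, and it is due when the gap of variable $l$ ends. Its processing time on $M_1$ is $2B-k$. Its processing time on $M_2$ is $B+l$ if the occurrence is positive, and $2B+2l$ if it is negative.
\end{itemize}

By shifting jobs to the left, we may assume that all start times are integers. A wall job is then entirely early or entirely late. The value of a schedule is its total early work plus $B$ times the number of early wall jobs. Put
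\[
V^*=2D+2B(\mu+\nu+1).
\]
Since $D\leq7B\mu$, we have $V^*\leq20B\mu$. A schedule falls short of $V^*$ by $B$ for each wall job that is not early, and by $1$ for each unit of machine time in $[0,D)$ without early work.

Suppose that the formula is satisfiable. Run all wall jobs on time, and run each filler on the machine that does not own its gap. On $M_1$, fill each clause gap with the job of a true literal of the clause. On $M_2$, fill the gap of a true variable with its negative job, and the gap of a false variable with its two positive jobs. No job is used twice, and the value is $V^*$.

Now consider any schedule. Call a gap \emph{good} if its four adjacent wall jobs are early and its owner spends less than $B/2$ time in it without early work. A wall job is adjacent to at most two gaps. So if $b$ gaps are not good, the value is at most $V^*-bB/2$.

Every job that runs in a good gap lies entirely inside it. Jobs other than literal jobs do at most one unit of early work there on the owner. Therefore, a good gap of clause $k$ contains a literal job on $M_1$. By its release date, this job belongs to a clause $k'\leq k$. It fits into the gap, so $2B-k'\leq2B-k$, and thus $k'=k$.

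In a good gap of variable $l$, every literal job that does early work on $M_2$ belongs to a variable $l'\geq l$, by its due date. If at most one positive job and no negative job did early work there, then at least $2B+2l-(B+\nu)-1\geq B/2$ time would have no early work. So the gap contains a negative job or two positive jobs that do early work. These fit only if they belong to variable $l$ itself.

Set a variable to true if its gap is good and contains its negative job on $M_2$, and to false otherwise. Then every good variable gap contains all jobs of the false literals of its variable. Consider a clause with a good gap, and the literal job in this gap on $M_1$. If the gap of its variable is also good, then this literal is true. Each variable occurs three times, so at most $3b$ clauses are violated.

If every assignment violates at least $c_1\mu$ clauses, then $b\geq c_1\mu/3$ for every schedule, and
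\[
\OPT\leq V^*-\frac{c_1B\mu}{6}\leq\Big(1-\frac{c_1}{120}\Big)V^*.
\]
A PTAS would distinguish this case from $\OPT=V^*$.
\end{proof}

\section{Conclusion}
We have shown that early work scheduling with arbitrary release dates, arbitrary due dates and bounded weights has a PTAS on any number of identical machines and on any fixed number of unrelated machines. For two unrelated machines, the bound on the weights is necessary unless $P=NP$.

We leave two questions open. The degree of our running time depends on $\epsilon$, and we do not know whether the problem with release dates has an EPTAS, even on one machine. It would also be interesting to treat uniform machines whose number is part of the input.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Armbruster, A., Grandoni, F., Tinguely, A., \& Wiese, A. (2026). Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451.

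Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., \& Schieber, B. (2001). A unified approach to approximating resource allocation and scheduling. {\it Journal of the ACM}, 48(5), 1069-1090.

B{\l}a\.{z}ewicz, J. (1984). Scheduling preemptible tasks on parallel processors with information loss. {\it Technique et Science Informatiques}, 3(6), 415-420.

Chen, X., Liang, Y., Sterna, M., Wang, W., \& B{\l}a\.{z}ewicz, J. (2020). Fully polynomial time approximation scheme to maximize early work on parallel machines with common due date. {\it European Journal of Operational Research}, 284(1), 67-74.

Cherniavskii, M., Koshelev, M., Kupavskii, A., Moiseev, S., Ozhegov, F., \& Shekhovtsov, A. (2026). A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201.

Choi, B.-C., Park, M.-J., Kim, K. M., \& Min, Y. (2021). A parallel machine scheduling problem maximizing total weighted early work. {\it Asia-Pacific Journal of Operational Research}, 38(6), Article No. 2150007.

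Ebenlendr, T., Kr\v{c}\'{a}l, M., \& Sgall, J. (2014). Graph balancing: A special case of scheduling unrelated parallel machines. {\it Algorithmica}, 68(1), 62-80.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. {\it Journal of the ACM}, 45(4), 634-652.

Garey, M. R., \& Johnson, D. S. (1979). {\it Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman.

Grandoni, F., M\"{o}mke, T., \& Wiese, A. (2022). A PTAS for unsplittable flow on a path. {\it Proceedings of STOC 2022}, 289-302.

Gy\"{o}rgyi, P., \& Kis, T. (2020). A common approximation framework for early work, late work, and resource leveling problems. {\it European Journal of Operational Research}, 286(1), 129-137.

Hyatt-Denesik, D., Rahgoshay, M., \& Salavatipour, M. R. (2020). Approximations for throughput maximization. arXiv:2001.10037.

Im, S., Li, S., \& Moseley, B. (2020). Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. {\it SIAM Journal on Discrete Mathematics}, 34(3), 1649-1669.

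Im, S., Li, S., Moseley, B., \& Torng, E. (2015). A dynamic programming framework for non-preemptive scheduling problems on multiple machines. {\it Proceedings of SODA 2015}, 1070-1086.

Kovalyov, M. Y., Potts, C. N., \& Van Wassenhove, L. N. (1994). A fully polynomial approximation scheme for scheduling a single machine to minimize total weighted late work. {\it Mathematics of Operations Research}, 19(1), 86-93.

Li, W. (2020). Improved approximation schemes for early work scheduling on identical parallel machines with common due date. arXiv:2007.12388.

Morris, R. (1978). Counting large numbers of events in small registers. {\it Communications of the ACM}, 21(10), 840-842.

Palma Foster, C., Schewior, K., \& Soto, J. A. (2026). Maximizing early work on identical parallel machines via the configuration LP. arXiv:2612.29277.

Potts, C. N., \& Van Wassenhove, L. N. (1992). Approximation algorithms for scheduling a single machine to minimize total late work. {\it Operations Research Letters}, 11(5), 261-266.

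Sterna, M. (2011). A survey of scheduling problems with late work criteria. {\it Omega}, 39(2), 120-129.

Sterna, M., \& Czerniachowska, K. (2017). Polynomial time approximation scheme for two parallel machines scheduling with a common due date to maximize early work. {\it Journal of Optimization Theory and Applications}, 174, 927-944.

Tong, W., \& Xu, Y. (2026). Coordinating boundaries: Improved approximation algorithms for unweighted non-preemptive throughput maximization. arXiv:2610.34656.

\endgroup
\end{document}
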